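# Learning from the Endpoints of Collective Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Wortman showed that populations following simple social strategies can be learned from their trajectories, and left open what can be learned without the intermediate states. We settle this question, for a learner who sees the first and last states, for each of their three main strategy classes. Multiplicative crowd affinity is computationally universal: agents who merely choose in proportion to popularity times taste can evaluate any Boolean circuit, erase the computation, and announce the output by a landslide. Their outcomes are therefore unlearnable if one-way functions exist. Agent affinity (the linear voter model) can compute a noisy parity in two steps while revealing nothing else, so a single unobserved step makes it hard. Mixture crowd affinity, in contrast, is learnable for every efficiently computable outcome.

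## 1 Introduction

Can we learn from past contests which product, song or candidate will prevail in the next one? The experiments of Salganik, Dodds and Watts [15] exposed one obstacle: social influence amplifies chance, so identical starting conditions lead to different winners. We exhibit a second obstacle in one of the simplest models of social influence. The starting conditions may determine the winner almost surely, while no efficient observer can learn how they do so.

We work in the framework of Kearns and Wortman [11], who proposed three main classes of social strategies. In the two *crowd affinity* classes, an agent combines private taste with current popularity, either additively or multiplicatively. In the *agent affinity* class, an agent copies another agent chosen according to private weights. All three can be learned from full trajectories.

Often, however, the record shows only how an episode began and how it ended. Kearns and Wortman proved that learning outcomes without intermediate states is intractable when the agents are AND, OR and NOT gates, and left further study of this criterion open [11, Section 2.4]. Their proof says nothing about social strategies, and there are good reasons to expect those to be easier.

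Multiplicative crowd affinity has no network along which to lay wires. Its infinite-population limit is the EM iteration for mixture weights, which climbs a concave function [5]; see [18] for this view of cultural markets. Agent affinity is monotone and linear in expectation, and Narasimhan, Parkes and Singer [14] used this linearity to learn each agent's expected final opinion without intermediate states.

Both classes are nevertheless hard, even for a learner who sees every agent's final action. Our contributions are:

- A simulation of arbitrary Boolean circuits by multiplicative crowd affinity. The final state is a landslide that reveals the output and essentially nothing else. If one-way functions exist, the winner cannot be predicted noticeably better than by a coin flip.
- A reduction from noisy parity to learning the probability of a majority under agent affinity. It uses two actions, two time steps, and a start state that is uniform on all but two agents.
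- A polynomial-time algorithm that learns any efficiently computable outcome of mixture crowd affinity from endpoints. The two forms of crowd affinity thus lie at opposite extremes of complexity.

The earlier hardness results known to us use richer interactions, such as threshold rules on a network [4], evolutionary dynamics on a graph [10], or replicator dynamics with unrestricted payoffs [1]. Work on estimating the voter model itself uses trajectories [7, 17]. Our negative results place no restriction on the form of the hypothesis. They are worst-case results, and we have not tried to reduce their large polynomial overheads.

Section 2 gives the model. Sections 3 and 4 contain the two reductions, and Section 5 the algorithm. Section 6 lists open problems.

## 2 The Model

### 2.1 Social Strategy Classes

There are $N$ agents and $K$ actions. A state $s$ lists one action per agent. We write $n(a)$ for the number of agents playing $a$, and $f_a=n(a)/N$. In each step, all agents choose new actions independently given the current state. The three classes of [11] are as follows.

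- **Mixture crowd affinity.** Agent $i$ plays $a$ with probability $(1-\alpha_i)f_a+\alpha_iw_{i,a}$, where $w_i$ is a distribution over actions.
- **Multiplicative crowd affinity.** Agent $i$ plays $a$ with probability proportional to $w_{i,a}\,n(a)$, where $w_{i,a}\ge0$.
- **Agent affinity.** Agent $i$ copies the current action of agent $j$ with probability $w_{i,j}$, where $w_i$ is a distribution over agents.

The first two classes are learnable from full trajectories by [11, Theorems 10 and 13]. So is the third: its action probabilities are linear in $w_i$, so least squares learns a single strategy, and [11, Theorem 6] applies.

### 2.2 The Learning Model

An *outcome function* $F$ is a known, polynomial-time map from states to $[0,1]$. For a population and a horizon $T$, let $G(s)=\mathrm E[F(s^T)\mid s^0=s]$.

**Definition 1** *An outcome function is **learnable from endpoints** for a strategy class if some algorithm does the following for every population from the class, every $T$, and every start distribution $P$. Given independent pairs $(s^0,s^T)$ with $s^0\sim P$, it runs in time polynomial in $N,K,T,1/\epsilon,1/\delta$. With probability $1-\delta$, it outputs a polynomial-time, possibly randomized, $[0,1]$-valued predictor $\hat G$ with*
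$$\mathrm E_{s\sim P}\,|\hat G(s)-G(s)|\le\epsilon .$$

The learner of [11, Section 2.4] receives only $(s^0,F(s^T))$. Ours receives more, so our negative results hold in that model too.

We use two standard assumptions. The first is that one-way functions exist. This implies the existence of *pseudorandom functions* [8, 9]: keyed Boolean functions with polynomial-size circuits that no polynomial-time algorithm with query access can distinguish from a random function.

The second is that *noisy parity* is hard [2]. Here one must find $S\subseteq[n]$ from examples $(x,b')$, where $x\in\{0,1\}^n$ is uniform and $b'$ is $\sum_{l\in S}x_l \bmod 2$, flipped with probability $1/5$. The algorithm of [3] takes time $2^{O(n/\log n)}$, and we assume that polynomial time does not suffice.

## 3 A Reduction from Circuits to Crowd Affinity

We consider circuits with nodes $1,\dots,g$ in topological order. The first nodes are the inputs. Every other node is the NOR of one or two earlier nodes, and node $g$ is the output. We write $a\to j$ if $a$ feeds $j$, and $d_j$ for the fan-out of $j$.

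**Theorem 2** *For every sufficiently large $g$, there are $N$ and $T$ polynomial in $g$, a set of $g+6$ actions including* yes *and* no*, an efficient map $z\mapsto s(z)$ from inputs to states, and efficiently samplable state distributions $D_0,D_1$. These depend only on $g$, and satisfy the following.*

1. *All but a $1/g$ fraction of the agents play* no *under $D_0$, and* yes *under $D_1$.*
2. *For every circuit $C$ with $g$ nodes, there is a multiplicative crowd affinity population such that, from every start state $s(z)$, the law of $s^T$ is within total variation distance $2^{-g}$ of $D_{C(z)}$.*

An action that nobody plays is never played again. We call it *extinct*, and otherwise *alive*. Each node will be an action, which survives the computation exactly when its value is 1.

The difficulty is that influence is reciprocal. For $a$ to suppress $j$, the supporters of $j$ must be willing to defect to $a$, and then they help keep $a$ alive. One could overwhelm this feedback by making each layer much larger than the next, but the population would then be exponential in the depth.

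Instead we give all nodes equal support and use a slow clock, which brings them to the brink of extinction one at a time. At the brink, a very weak influence decides a node's fate. The feedback is stronger than this influence, but it is predictable and can be cancelled in advance.

### 3.1 The Population

Put $h=g^{-3}$ and
$$\kappa=h^4,\qquad \eta=h^5/4,\qquad \sigma=h^9,\qquad \nu=h^{11},$$
$$J=h^{-1},\qquad m=h^{-24},\qquad L=h^{-50},\qquad R=h^{-60},\qquad \lambda=J/(2R).$$
Asymptotic notation refers to $g\to\infty$ and hides only absolute constants.

Let $\Delta=1/(12g)$ and $\xi_j=1/4+j\Delta$, so that $\xi_g=1/3$. Define
$$\varphi_j(x)=(x-\xi_j)^2(\tfrac12-x)\quad(j<g),\qquad \varphi_g(x)=\tfrac{13}{2}(x-\tfrac13)^2(\tfrac43-x).$$
Expand these in the Bernstein basis $B_k(x)=\binom3kx^k(1-x)^{3-k}$:
$$1-\varphi_j(x)=\sum_{k=0}^3\beta_{j,k}B_k(x).$$

The Bernstein coefficients of a product of three linear functions are averages of products of their values at 0 and 1. Hence $\beta_{j,k}\in[1/2,3/2]$ for $j<g$, and $\beta_{j,3}=1-\varphi_j(1)\ge 11/9$. For the output, $1-\varphi_g=\frac1{27}+\frac{13}{6}B_1$. All coefficients are therefore positive. Set $\gamma_j=1+\kappa d_j-\eta$; the term $\kappa d_j$ will cancel the feedback.

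The actions are the $g$ nodes, four clock actions $c_0,\dots,c_3$, *yes* and *no*. The agents are as follows.

| Group | Size | Nonzero weights |
|---|---|---|
| Clock | $L$ | $(1+\sigma)^k$ on $c_k$ |
| Niche $j$, for each node $j$ | $m$ | $1$ on $j$; $\kappa$ on each $a\to j$; $\gamma_j\beta_{j,k}m/L$ on $c_k$ |
| Relay | $J$ | $1$ on node $g$; $h^{-12}/R$ on *no* |
| Electorate | $R$ | $1+\lambda$ on *yes*; $1$ on *no* |

In the start state $s(z)$, up to rounding:

- The clock agents are divided among the $c_k$ in proportions $B_k(1/4)$.
- A fraction $\varphi_j(1/4)$ of niche $j$ plays $j$, except that nobody plays an input whose value is 0. The rest of each niche plays $c_3$.
- The relay plays *no*, and the electorate is evenly split.

Every agent always gives positive weight to its current action, so all choice probabilities are defined.

Define the *clock reading* $x_t$ by $x_t/(1-x_t)=(1+\sigma)^t/3$. It starts at $1/4$ and rises by at most $\sigma/4$ per step. Let $T_1=O(1/\sigma)$ be the first time with $x_t\ge0.998$, and put
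$$T_2=T_1+h^{-11},\qquad T_3=T_2+R,\qquad T=T_3+g^3 .$$

### 3.2 Evaluating the Circuit

Call a step *regular* if the following counts are close to their conditional means:

- each node count, within $\nu m$;
- the number of clock agents on each $c_k$, within $g^2\sqrt L$;
- the number of agents on *yes*, within $g^2\sqrt R$.

By Hoeffding's inequality, all $T$ steps are regular except with probability $e^{-\Omega(g^3)}$. To show that a count reaches exactly zero, we need one more tool.

**Lemma 3** *Let $X_{t+1}$ be a sum of indicators that are independent given the past. Suppose that $\mathrm E[X_{t+1}\mid\text{past}]\le(1-\theta)X_t$ at all times before a stopping time $\tau$, where $0<\theta<1$. Then*
$$\Pr[t\le\tau,\ X_t>0]\le X_0e^{-\theta t},\qquad \Pr[\exists t\le\tau: X_t\ge B]\le e^{-\theta(B-X_0)}.$$

We apply this lemma to the process stopped at the first irregular step or the first failure of another claim. There are polynomially many claims, each failing first with probability $e^{-\Omega(g^3)}$. The remaining lemmas of this section hold outside these failure events. The proofs of Lemmas 3, 4 and 6 are in the appendix.

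**Lemma 4** *Up to time $T_1$, we have $|n(c_k)/L-B_k(x_t)|\le\nu$ for each $k$. Up to time $T_2$, both $n(\text{yes})$ and $n(\text{no})$ lie in $[R/3,2R/3]$.*

Write $y_j=n(j)/m$. The normalizing factor of an agent in niche $j$, divided by $m$, is
$$Z_j=y_j+\kappa\sum_{a\to j}y_a+\gamma_j\sum_k\beta_{j,k}\frac{n(c_k)}{L}. \tag{1}$$
Up to time $T_1$, the last sum equals $1-\varphi_j(x_t)+O(\nu)$. Up to time $T_2$, the next value of $y_j$ has conditional mean $y_j\Gamma_j$, where
$$\Gamma_j=\frac1{Z_j}+\kappa\sum_{r:\,j\to r}\frac1{Z_r}+O(\nu). \tag{2}$$
The final term comes from the relay. It occurs only for $j=g$, and lies in $[0,3\nu]$ by Lemma 4.

**Lemma 5** *When the clock reading first exceeds $1/3+\Delta/2$, each node is alive if and only if its value in $C(z)$ is 1. Each living node then has $y_j\ge\eta/5$.*

**Proof:** Throughout this period $x=x_t\in[1/4,3/8]$, so
$$\tfrac18(x-\xi_j)^2\le\varphi_j(x)\le8(x-\xi_j)^2\le\tfrac18. \tag{3}$$
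Thus every $Z_j\ge1/2$. The next value of $y_j$ is at most $1+O(g\kappa)y_j+\nu$, so $y_j\le2$ by induction.

We first study a node away from its brink. Suppose $|x-\xi_j|\ge\Delta/4$ and $y_j\ge\eta/5$. Then $\varphi_j(x)\ge h$. By (1), (2) and regularity, the reciprocal $v=1/y_j$ evolves as
$$v'=\bigl(1+(1-\varphi_j(x))v\bigr)\bigl(1+O(g\kappa)\bigr).$$
Without the error factor, the fixed point is $1/\varphi_j(x)\le1/h$. It moves by $O(\sigma/h^2)$ per step. Hence the error $e=|v-1/\varphi_j(x)|$ satisfies
$$e'\le(1-h/2)\,e+O(g\kappa/h). \tag{4}$$
The recursion for $v$ also preserves $v\le5/\eta$.

Say that node $j$ is *settled* if $e=O(gh^2)$, with a constant large enough that (4) preserves the bound. A settled node has
$$y_j=\varphi_j(x)+O(gh^2)\ge0.9h,\qquad Z_j=1+O(gh^2). \tag{5}$$
Every living node starts settled, and stays so until the reading reaches $\xi_j-\Delta/4$. If $y_j\ge\eta/5$ when the reading passes $\xi_j+\Delta/4$, then (4) settles it again within $O(h^{-1}\log g)$ steps. This happens before the reading reaches $\xi_j+\Delta/2$.

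Call $|x-\xi_j|<\Delta/2$ the *window* of $j$. The windows are disjoint, and we argue by induction over them. During the window of $j$, each earlier node is extinct or settled according to its value, and each node fed by $j$ is settled. Substituting (5) in (2) gives
$$\Gamma_j=1/Z_j+\kappa d_j+O(\kappa g^2h^2)=1/Z_j+\kappa d_j+o(\eta). \tag{6}$$
Inputs with value 0 are extinct from the start. For any other node there are two cases.

*No living node feeds $j$.* Then $Z_j\le y_j+1+\kappa d_j-\eta+O(\nu)$. If $\eta/5\le y_j\le\eta/2$, then (6) and $1/(1+u)\ge1-u$ give $\Gamma_j\ge1+\eta/3$. Since $\nu=o(\eta^2)$, the count does not decrease. If $y_j>\eta/2$, its next value is at least $y_j/(y_j+2)-\nu\ge\eta/5$. So $y_j\ge\eta/5$ throughout, and the node survives and settles again.

*Some living node $a$ feeds $j$.* By (5), $\kappa y_a\ge3.6\eta$. For at least $h^{-6}$ steps we have $|x-\xi_j|\le h^3$, and so $\varphi_j(x)=o(\eta)$ by (3). During these steps,
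$$Z_j\ge1+\kappa d_j+2.6\eta-o(\eta).$$
Since $(\kappa d_j)^2=o(\eta)$, equation (6) gives $\Gamma_j\le1-2\eta$. By Lemma 3, the node becomes extinct except with probability $2m\,e^{-2\eta h^{-6}}=2m\,e^{-g^3/2}$.

These two cases are the truth table of NOR. ■

### 3.3 Erasing the Computation

As the clock continues, $c_3$ displaces the other clock actions. This kills every node $j<g$, because $\beta_{j,3}>1$, but spares a living output, because $\beta_{g,3}=1/27$.

The electorate moves much more slowly and has barely changed by then. If the output is extinct, the relay plays *no* and outweighs the electorate's slight preference for *yes*. If the output is alive, it draws the relay away and *yes* prevails.

**Lemma 6** *If $C(z)=0$, then at time $T_3$ the only living actions are $c_3$ and* no. *If $C(z)=1$, they are $c_3$, node $g$ and* yes*, and $y_g\ge1/2$ from time $T_2$ to time $T$.*

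**Proof of Theorem 2:** Let $D_0$ be concentrated on the state in which the electorate and relay play *no* and all others play $c_3$. When $C(z)=0$, Lemma 6 shows that the population is in this absorbing state at time $T_3$.

When $C(z)=1$, from time $T_3$ onward the electorate plays *yes* and the relay plays node $g$. All other agents outside niche $g$ play $c_3$. If $u$ agents currently play node $g$, each member of its niche chooses it with probability
$$p(u)=\frac{u}{u+\omega(M-u)},\qquad \omega=\frac{(1-\eta)m}{27L},\qquad M=L+gm+J .$$
This chain depends only on $g$. Let $D_1$ be its law after $g^3$ steps, starting with all of niche $g$ on node $g$. By Hoeffding's inequality, this reference chain also keeps $u\ge m/2$, except with probability $e^{-\Omega(g^3)}$.

For $u\ge m/2$ we have $m|p'(u)|\le m\omega M/u^2\le1/4$. Couple the actual and reference chains by giving each agent a common uniform random number at each step. The expected number of agents who disagree then falls by a factor of four per step, so the chains coincide at time $T$ except with probability $e^{-\Omega(g^3)}$.

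The total failure probability is below $2^{-g}$, and the electorate is all but an $O(h^{10})$ fraction of the population. ■

We now obtain hardness by the classical argument that pseudorandom functions cannot be learned [8, 16].

**Theorem 7** *Let $F$ indicate that a majority plays* yes. *If one-way functions exist, then $F$ is not learnable from endpoints for multiplicative crowd affinity, even to error $1/2-1/\mathrm{poly}(N)$.*

**Proof:** Write the members of a pseudorandom function family as NOR circuits of a common size $g$. Let $P$ be the law of $s(z)$ for uniform $z$. Given an oracle $O$, supply the learner with pairs consisting of $s(z)$ and a sample from $D_{O(z)}$. Then draw a fresh $z$ and accept with probability $1-|\hat G(s(z))-O(z)|$.

If $O$ belongs to the family, Theorem 2 shows that these data are negligibly far from those of a true population. For that population, $|G(s(z))-O(z)|\le2^{-g}$. Taking $\delta$ to be a sufficiently small inverse polynomial, we accept with probability $1/2+1/\mathrm{poly}(N)$. If $O$ is random, we accept with probability negligibly far from $1/2$. This contradicts pseudorandomness. ■

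The same proof applies if the learner may choose the training inputs $z$.

## 4 A Reduction from Noisy Parity to Agent Affinity

With two actions, agent affinity can form weighted averages. To learn such an average, one simply runs a regression. We need the population to reveal a secret sum modulo 2 while concealing the sum itself.

As in lattice-based cryptography [13], we will hide the secret in the choice of coset for a wide distribution. The task is to generate that distribution by copying alone.

### 4.1 Computing a Parity by Copying

We describe distributions on the integers by generating functions in a variable $\zeta$. Put $c=(1+\zeta)/2$ and $d=(1-\zeta)/2$. Then $c^k+(-1)^bd^k$ describes the number of heads in $k$ fair tosses, conditioned on having parity $b$.

The following factorization is classical; related trigonometric pairs of Bernoulli sums appear in [6]. It shows that both conditioned distributions are weighted sums of *independent* bits.

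**Lemma 8** *Let $\theta_k=k\pi/(4n)$, $p_j=\cos^2\theta_{2j-1}$ and $q_j=\cos^2\theta_{2j-2}$ for $1\le j\le n$. Then $p_j<q_j$, and*
$$c^{2n}+d^{2n}=\prod_{j=1}^n(1-p_j+p_j\zeta^2),\qquad \zeta\,(c^{2n}-d^{2n})=\prod_{j=1}^n(1-q_j+q_j\zeta^2).$$

**Proof:** At $\zeta=\pm i\tan\theta_k$ we have $(c/d)^{2n}=(-1)^k$. In each identity, the two sides therefore have the same $2n$ roots, counting the double root at zero in the second. They also have degree $2n$ and equal 1 at $\zeta=1$. The inequality holds because cosine decreases on $[0,\pi/2]$. ■

Fix an even $n$ and a secret $S\subseteq[n]$. Two *reference agents* start at 0 and 1. All other agents start with independent uniform bits. These include $n$ *input agents*, whose bits we call $x$. The reference and input agents always copy the reference agent that started at 0.

For each $l\in[n]$ there are *middle agents* $(l,0),\dots,(l,n)$. In the rules below, all unassigned probability goes to reference 0.

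- If $l\notin S$, agent $(l,0)$ copies input $l$. Each $(l,j)$ with $j\ge1$ copies reference 1 with probability $p_j$.
- If $l\in S$, agent $(l,0)$ copies reference 0. Each $(l,j)$ with $j\ge1$ copies reference 1 with probability $p_j$, and input $l$ with probability $q_j-p_j$.

One more middle agent copies reference 1 with probability $1/3$.

Give weight 2 to the agents $(l,j)$ with $j\ge1$, and weight 1 to the other middle agents. With $r=2n^2$, the total weight is $W=r+n+1$, which is odd. Finally, there are $n^7$ *voters*, each of whom copies a middle agent chosen in proportion to its weight.

Let $Y$ be the total weight of the middle agents playing 1 at time 1. At time 2, the voters play 1 independently with probability $Y/W$, and everyone else plays 0. Thus $s^2$ depends on $S$ only through $Y$.

Let $b(x)=\sum_{l\in S}x_l\bmod2$, and write $|x|=\sum_l x_l$. Let $Q_b$ be the distribution with generating function $(c^r+(-1)^bd^r)(2+\zeta)/3$.

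**Lemma 9** *Given $s^0$, the law of $Y-|x|$ is within $\mathcal L_1$ distance $2^{-n}$ of $Q_{b(x)}$.*

**Proof:** By Lemma 8, the contribution of block $l$ to $Y$ has generating function $\zeta^{x_l}(c^{2n}\pm d^{2n})$. The sign is negative exactly when $l\in S$ and $x_l=1$.

Multiplying the $n$ blocks and dividing by $\zeta^{|x|}$ gives $c^r+(-1)^{b(x)}d^r$, plus fewer than $2^n$ cross terms. Each cross term contains the factor $(cd)^{2n}$.

The $\mathcal L_1$ norm of the coefficients is submultiplicative. It equals 1 for $c$, $d$ and $(2+\zeta)/3$, and equals $1/2$ for $cd=(1-\zeta^2)/4$. So the cross terms have total norm at most $2^n2^{-2n}$. ■

### 4.2 Hardness of Predicting the Majority

**Theorem 10** *Let $F$ indicate that a majority plays 1. If noisy parity is hard, then $F$ is not learnable from endpoints for agent affinity. This holds for $K=2$, $T=2$, and a start distribution that is uniform except for two fixed agents.*

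**Proof:** We first turn noisy parity examples into endpoints. Explicitly,
$$Q_b(y)=2^{1-r}\cdot\begin{cases}\frac23\binom ry& y\equiv b \pmod 2,\\[2pt] \frac13\binom r{y-1}&\text{otherwise.}\end{cases}$$
On the interval $I=[(r+1)/3,\,2(r+1)/3]$, the ratio $\binom ry/\binom r{y-1}$ lies in $[1/2,2]$. So $Q_0$ and $Q_1$ are within a factor of 4 of each other there. Both have mass $e^{-\Omega(r)}$ outside $I$.

Consequently $Q'_b=(4Q_b-Q_{1-b})/3$ is nonnegative on $I$, and
$$\tfrac45Q'_b+\tfrac15Q'_{1-b}=Q_b .$$
Given an example $(x,b')$, draw $y$ from $Q'_{b'}$, restricted to $I$ and normalized. Complete $x$ to a start state, and generate $s^2$ using $Y=|x|+y$. By Lemma 9, the resulting pair is within distance $2^{-\Omega(n)}$ of a true pair of endpoints.

Next we show that a good predictor reveals $S$. Since $W$ is odd, $|Y/W-1/2|\ge1/(2W)$. There are $n^7$ voters and $O(n^2)$ other agents. By Hoeffding's inequality, $F(s^2)$ indicates whether $Y\ge(W+1)/2$, except with probability $e^{-\Omega(n^3)}$. Hence $G(s^0)=A_{b(x)}(x)\pm2^{-\Omega(n)}$, where
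$$A_b(x)=\sum_{y\ge t}Q_b(y),\qquad t=(W+1)/2-|x| .$$
Both $A_0(x)$ and $A_1(x)$ can be computed without knowing $S$.

The partial sums of $Q_0-Q_1$ have generating function
$$\frac{2d^r(2+\zeta)}{3(1-\zeta)}=\frac{d^{r-1}(2+\zeta)}3 .$$
Taking the coefficient of $\zeta^{t-1}$ gives
$$|A_0(x)-A_1(x)|=\frac{2^{1-r}}3\left|2\binom{r-1}{t-1}-\binom{r-1}{t-2}\right| .$$
For every $x$ we have $|t-r/2|\le n/2+1=O(\sqrt r)$. The two binomial coefficients are therefore $\Theta(2^r/\sqrt r)$, with ratio $1+o(1)$. So the gap is at least $c_*/n$ for an absolute constant $c_*>0$.

Run the learner with $\epsilon=c_*/(100n)$. On input $x$, complete it to a random start state, and guess the $b$ for which $A_b(x)$ is nearer to $\hat G$. By Markov's inequality, this guess is correct with probability at least $0.97$ for uniform $x$.

The guesses at $x$ and at $x$ with bit $l$ flipped then have exclusive-or $\mathbf 1[l\in S]$ with probability at least $0.94$. Repetition and majority vote recover $S$ in polynomial time. ■

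Two remarks follow. First, the reduction also works if every time step is observed but the middle agents, a vanishing fraction of the population, are hidden. The visible actions at time 1 do not depend on $S$.

Second, Theorem 10 needs $\epsilon$ to shrink with $N$. Conditioned on who copies whom, the majority is a halfspace in $s^0$. So $G$ is an average of halfspaces, and under our start distribution low-degree regression [12] learns it in time $N^{\mathrm{poly}(1/\epsilon)}$.

## 5 Learning Crowd Affinity Mixture Strategies

In the mixture class, the last step leaves a record of how strongly each agent conforms. Write $b_i=1-\alpha_i$ and $u_i=\alpha_iw_i$. Let $f=f^{T-1}$ be the unobserved popularity vector before the last step, and let $e_i$ be the indicator vector of agent $i$'s final action.

Given $f$, the $e_i$ are independent with means $b_if+u_i$. With $V=\mathrm E\|f-\mathrm Ef\|_2^2\le1$, we obtain the familiar covariance structure of a one-factor model:
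$$C_{ij}:=\mathrm E\langle e_i-\mathrm Ee_i,\;e_j-\mathrm Ee_j\rangle=b_ib_jV\qquad(i\ne j). \tag{7}$$
We build a polynomial-size list of predictors, one of which has error at most $\epsilon^2/2$. Let $j$ maximize $b_j$, and put $\tau=\epsilon^4/(16N^2K)$.

Suppose first that $b_j^2V\le\tau$. Replacing $f$ by $\mathrm Ef$ changes the conditional law of $s^T$ by at most $\sum_ib_i\|f-\mathrm Ef\|_1$ in $\mathcal L_1$. The expectation of this quantity is at most $N\sqrt{K\tau}=\epsilon^2/4$. So $G$ is close to a constant, and it suffices to list a fine grid of constant predictors.

Otherwise $\theta=b_jV>\tau$. We try every $j$, and every value of $b_j\in[0,1]$ and $\theta\in[\tau,1]$ on a grid of spacing $\rho$. By (7), the remaining coefficients are $b_i=C_{ij}/\theta$.

To recover the $u_i$, let $\bar b$ and $\bar u$ be the population averages, and let $\mu_t=\mathrm Ef^t$. Then $\mu_{t+1}=\bar b\mu_t+\bar u$, so
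$$\bar u=\frac{\mu_T-\bar b^{\,T}\mu_0}{\sum_{t=0}^{T-1}\bar b^{\,t}},\qquad \mu_{T-1}=\bar b^{\,T-1}\mu_0+\bar u\sum_{t=0}^{T-2}\bar b^{\,t},\qquad u_i=\mathrm Ee_i-b_i\mu_{T-1}.$$

The quantities $C_{ij}$, $\mathrm Ee_i$, $\mu_0$ and $\mu_T$ can all be estimated to accuracy $\rho$ from endpoints. Clip the estimates of the $b_i$ to $[0,1]$. The two denominators above are then at least $\tau$ and at least 1. So at the correct grid point, every parameter has error at most $\rho\cdot\mathrm{poly}(K,T,1/\tau)$. Moving to the nearest valid parameters in $\mathcal L_1$ at most doubles this error.

An error of $\rho'$ in each agent's action distribution, uniform over states, changes the trajectory distribution by at most $NT\rho'$. Hence an inverse-polynomial $\rho$ suffices. For each candidate population, we list the predictor that averages $F$ over polynomially many simulated runs.

Finally, $\mathrm E(\hat G(s^0)-F(s^T))^2$ equals $\mathrm E(\hat G-G)^2$ plus a term independent of $\hat G$. Using fresh data, we select a listed predictor whose squared error is within $\epsilon^2/2$ of the best. It satisfies $\mathrm E(\hat G-G)^2\le\epsilon^2$, and thus $\mathrm E|\hat G-G|\le\epsilon$. Hoeffding's inequality gives polynomial sample sizes throughout. We have proved the following.

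**Theorem 11** *For mixture crowd affinity, every outcome function is learnable from endpoints.*

## 6 Conclusions and Future Work

Three strategy classes that are all learnable from trajectories behave very differently when only endpoints are seen. In particular, neither a concave potential nor linear expected dynamics makes collective outcomes learnable.

Several questions remain open. Theorem 11 uses the agents' final actions, and we do not know whether the value $F(s^T)$ alone suffices. Theorem 7 allows the learner to choose the circuit input but not an arbitrary start state, so full experimental control might help. Finally, between endpoints and full trajectories lies the natural case in which the popularity of every action is published at every step, but the agents remain anonymous.

## A Proofs from Section 3

### A.1 Proof of Lemma 3

Induction gives $\mathrm E[X_t\mathbf 1(t\le\tau)]\le(1-\theta)^tX_0$. The first bound follows because $X_t$ is a nonnegative integer.

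For the second, independence gives, before time $\tau$,
$$\mathrm E[e^{\theta X_{t+1}}\mid\text{past}]\le\exp\bigl((e^\theta-1)(1-\theta)X_t\bigr)\le e^{\theta X_t},$$
where we used $e^\theta\le1/(1-\theta)$. Thus the stopped process $e^{\theta X_t}$ is a nonnegative supermartingale, and the maximal inequality applies. ■

### A.2 Proof of Lemma 4

The vector $(B_k(x_t))_k$ is proportional to $(B_k(1/4)(1+\sigma)^{kt})_k$. Up to time $T_1$, its entries are bounded below by an absolute constant.

Suppose the claim has held so far. In a regular step, the new count of $c_k$ is
$$L\,\frac{(1+\sigma)^kn(c_k)}{\sum_i(1+\sigma)^in(c_i)}\;\pm\;(gm+g^2\sqrt L),$$
where $gm$ bounds the contribution of all niches. The relative error is $O(g^2h^{25})$.

Each ratio $n(c_k)/n(c_0)$ is therefore multiplied by $(1+\sigma)^k(1+O(g^2h^{25}))$. Over $T_1=O(h^{-9})$ steps, the accumulated relative error is $O(g^2h^{16})=o(\nu)$. The total count on clock actions lies in $[L,L+gm]$. This proves the first claim by induction.

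For the second, $n(\text{yes})+n(\text{no})\in[R,R+J]$ and $\lambda R=J/2$. So a regular step changes $n(\text{yes})$ by $O(J+g^2\sqrt R)$. Over $T_2=O(h^{-11})$ steps, the total change is $o(R)$. ■

### A.3 Proof of Lemma 6

*The lower clock actions.* Let $U=n(c_0)+n(c_1)+n(c_2)$. At time $T_1$, Lemma 4 gives $U\le0.007L$. We always have $n(c_3)\ge L-U$.

While $U\le0.01L$, a clock agent chooses a lower clock action with probability at most
$$\frac{U}{U+(1+\sigma)(L-U)}\le\Bigl(1-\frac\sigma2\Bigr)\frac UL .$$
A niche agent does so with probability at most $61U/L$, because $\beta_{j,k}/\beta_{j,3}\le60$. Since $gm/L=o(\sigma)$, the next value of $U$ has mean at most $(1-\sigma/4)U$. By Lemma 3, $U$ never exceeds $0.01L$ and is zero at time $T_2$.

*The nodes $j<g$.* After time $T_1$ we have $n(c_3)\ge0.99L$. By (1), $Z_j\ge1.2$ for $j<g$, and $Z_g\ge1/28$. Hence $\Gamma_j\le1/1.2+28g\kappa\le0.9$ for $j<g$. By Lemma 3, all these nodes are extinct at time $T_2$.

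*The output.* If $C(z)=0$, the output is extinct by Lemma 5. Suppose $C(z)=1$, so the nodes feeding it are extinct.

Since $\varphi_g\ge0$ on $[0,1]$, we have $Z_g\le y_g+1-\eta+O(\nu)$ up to time $T_1$. The first case in the proof of Lemma 5 then preserves $y_g\ge\eta/5$.

After $T_1$, the bound $U\le0.01L$ gives $Z_g\le y_g+1/16$. A regular step therefore has
$$y_g'\ge\frac{y_g}{y_g+1/16}-\nu .$$
So $y_g$ grows by a factor of at least $3/2$ per step until it reaches $1/2$, and it stays at least $1/2$ thereafter. This happens before time $T_2$.

*The electorate.* If $C(z)=0$, the entire relay plays *no* from time $T_2$ onward. The next value of $n(\text{yes})$ has mean at most
$$\frac{R(1+\lambda)}{R+J}\,n(\text{yes})\le\Bigl(1-\frac\lambda2\Bigr)n(\text{yes}).$$
Since $\lambda R=g^3/2$, Lemma 3 shows that *yes* is extinct at time $T_3$.

If $C(z)=1$, then $n(g)\ge m/2$. The expected number of relay agents who choose *no* is therefore at most $4\lambda h^{12}n(\text{no})$. While $n(\text{no})\le0.9R$ we have $n(\text{yes})\ge R/10$, so the expected number of electorate members who choose *no* is at most $n(\text{no})/(1+\lambda/10)$.

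Together these give a mean of at most $(1-\lambda/12)\,n(\text{no})$. At time $T_2$ we have $n(\text{no})\le2R/3$. By Lemma 3, except with probability $e^{-\Omega(g^3)}$, this count never reaches $0.9R$ and is zero at time $T_3$. ■
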